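\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Volume Proof for the Capacity Region of the 3-User Gaussian
Interference Channel with Mixed Strong-Very Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaaban and Sezgin determined the capacity region of the real 3-user Gaussian
interference channel in which every receiver has one strong and one very
strong interferer. We give a short, self-contained proof of their theorem
under the same assumptions. Both the converse and the achievability follow
from one elementary estimate: a Gaussian vector is unlikely to fall into a
set of small volume. The proof uses no entropy, no mutual information and no
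earlier coding theorem.
\end{abstract}

\section{Introduction}
The capacity region of the interference channel (IC) is best understood when
the cross links are strong. For two users and Gaussian noise, it was found by
Carleial \cite{Carleial} under very strong interference, and by Sato
\cite{Sato} and Han and Kobayashi \cite{HK} under strong interference. Costa
and El Gamal \cite{CEG} treated the discrete memoryless case. With more
users, results are available for symmetric channels with very strong
interference \cite{SJVJ}, for cyclic channels with strong interference
\cite{ZY}, and for the strong interference regimes of \cite{Farsani}.

Chaaban and Sezgin \cite{CS} solved the 3-user Gaussian IC with one strong and
one very strong interferer at every receiver. They bound the capacity region
by six multiple access channel (MAC) regions, show that three are redundant,
and achieve the rest by decoding in two stages. Both directions of the
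Gaussian MAC capacity theorem are taken as known.

The only simplification of that proof that we know of is due to Abhinav and
Rajan \cite{AR}, who avoid the redundant regions. They first solve a discrete
memoryless version, using Fano's inequality, the multi-letter lemma of
\cite{CEG}, a time-sharing variable and two-stage typicality decoding. To
reach the Gaussian channel, they add a lemma that transfers the interference
conditions from Gaussian to arbitrary inputs, and the optimality of Gaussian
inputs.

In this paper, one volume estimate replaces these tools. Applied to the noise
and a decoding set, it gives the converse. Applied to the received signal and
a union of balls around wrong codewords, it gives the achievability, with a
single nearest neighbor decision at each receiver. One multiplication then
shows that the two bounds meet. The only probabilistic estimates taken as
known are the union bound, Markov's inequality and the weak law of large
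numbers.

The ideas that we combine are classical. Counting volumes is Shannon's method
for the single-user channel \cite{Shannon}, and Lemma~\ref{Vol} is a form of
the fact that a likely set cannot be much smaller than the typical set
\cite[Ch.~8]{CT}. Lemma~\ref{Outer} is the outer bound of \cite{CS}, and our
proof of it keeps Sato's idea of rebuilding one output from another
\cite{Sato}. Lemma~\ref{Inner} is a case of the simultaneous decoding bound,
derived by joint typicality in \cite{BET}. Nearest neighbor decoding for the
MAC is studied in \cite{Lapidoth,BXY}. Our contribution is the reduction of
the whole theorem to Lemma~\ref{Vol}; none of these results is assumed.

Section~\ref{Model} fixes the model, Section~\ref{Main} derives the theorem,
and Section~\ref{Conc} concludes. The two applications of the volume estimate
are in the appendices.

\section{System Model}
\label{Model}
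Over a block of length $n$, receiver $j\in\{1,2,3\}$ observes
\[
Y_j=\sum_{i=1}^3h_{ij}X_i+Z_j\in\mathbb{R}^n,
\]
where the gains $h_{ij}$ are real and $Z_j\sim\mathcal{N}(0,I_n)$. The
messages $m_1,m_2,m_3$ are independent of each other and of the noise, and
$m_i$ is uniform on $\lceil2^{nR_i}\rceil$ values. Transmitter $i$ sends
$X_i=f_i(m_i)$, subject to $\E\|X_i\|^2\le nP$ with $P>0$. Receiver $j$
outputs $g_j(Y_j)$, where $g_j$ is measurable.

We call $R=(R_1,R_2,R_3)\in\mathbb{R}_+^3$ achievable if, for some sequence
of such codes, $\Pr\{g_j(Y_j)\ne m_j\}\to0$ for each $j$ as $n\to\infty$. The
capacity region $\mathcal{C}$ is the closure of the set of achievable $R$.
The codes constructed below have $\|X_i\|^2\le nP$ for every message, so the
result also holds under that stricter constraint.

\section{Main Result}
\label{Main}
All rate constraints in this paper have the following form.

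\begin{definition}
For a receiver $j$ and $T\subseteq\{1,2,3\}$, let
\[
R(T)=\sum_{i\in T}R_i,\qquad \nu_j(T)=1+P\sum_{i\in T}h_{ij}^2 .
\]
The $(T,j)$-bound is the inequality
\[
2^{2R(T)}\le\nu_j(T).
\]
The set of nonnegative $(R_i)_{i\in S}$ that satisfy the $(T,j)$-bound for
all $T\subseteq S$ is denoted by $\mathcal{C}^M(S,j)$.
\end{definition}

This is the usual Gaussian MAC region, but we use only its formula. We write
$|A|$ for the volume of $A\subseteq\mathbb{R}^n$, normalized so that a ball
of radius $\sqrt{nt}$ has volume $t^{n/2}$.

\begin{lemma}
\label{Vol}
Fix $0<s<\sigma^2$. For each $n$, let $W\sim\mathcal{N}(0,\sigma^2I_n)$, and
let $A$ be a measurable random set, independent of $W$, with
$\E|A|\le s^{n/2}$. Then $\Pr\{W\in A\}\to0$.
\end{lemma}
\begin{proof}
Fix $u\in(s,\sigma^2)$. The density of $W$ with respect to $|\cdot|$
decreases with the norm and has integral one. It is therefore at most
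$u^{-n/2}$ outside the ball $\|w\|^2\le nu$, and
\[
\Pr\{W\in A\}\le\Pr\{\|W\|^2\le nu\}+(s/u)^{n/2}.
\]
Both terms vanish, the first by the law of large numbers.
\end{proof}

This estimate yields an outer and an inner bound on $\mathcal{C}$.

\begin{lemma}
\label{Outer}
Every $R\in\mathcal{C}$ satisfies the $(T,j)$-bound for $T=\{j\}$, and for
$T=\{j,k\}$ if $k\ne j$ and $h_{kj}^2\ge h_{kk}^2$.
\end{lemma}
\begin{proof}
If the bound fails, the decoding sets are too small to catch the noise. See
Appendix~\ref{AppOuter}.
\end{proof}

\begin{lemma}
\label{Inner}
If $R\in\mathbb{R}_+^3$ satisfies the $(T,j)$-bound for all $T$ and all
$j\in T$, then $R\in\mathcal{C}$.
\end{lemma}
\begin{proof}
The balls around the wrong codewords are too small to catch the received
signal. See Appendix~\ref{AppInner}.
\end{proof}

To see why the two bounds meet, take the example of \cite{CS}, where $P=5$
and every receiver has direct gain $1$ and cross gains $1.1$ and $4$. At
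receiver 1, where $h_{21}=1.1$ and $h_{31}=4$, Lemma~\ref{Outer} gives
\[
2^{2R_1}\le6,\qquad 2^{2(R_1+R_2)}\le12.05 .
\]
Lemma~\ref{Inner} asks for these and also for
\[
2^{2(R_1+R_3)}\le86,\qquad 2^{2(R_1+R_2+R_3)}\le92.05 .
\]
The second pair follows on multiplying the first by the single-user bound
$2^{2R_3}\le6$. The general case is the same.

\begin{theorem}[Chaaban and Sezgin \cite{CS}]
Suppose that, for each receiver $j$, the other two users can be labeled $j_1$
and $j_2$ so that
\begin{align}
h_{j_1j}^2&\ge h_{j_1j_1}^2\left(1+h_{jj}^2P+h_{j_2j}^2P\right),\label{VS}\\
h_{j_2j}^2&\ge h_{j_2j_2}^2.\label{S}
\end{align}
Then
\[
\mathcal{C}=\left\{R\in\mathbb{R}_+^3:
(R_j,R_{j_2})\in\mathcal{C}^M(\{j,j_2\},j)\ \ \forall j\right\}.
\]
\end{theorem}
\begin{proof}
Let $R\in\mathcal{C}$. By \eqref{S} and Lemma~\ref{Outer}, the $(\{j\},j)$-
and $(\{j,j_2\},j)$-bounds hold for every $j$. By \eqref{S} again, the
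$(\{j_2\},j_2)$-bound implies the $(\{j_2\},j)$-bound. So $R$ lies in the
stated region.

Conversely, let $R$ lie in that region, and let $T$ be $\{j\}$ or
$\{j,j_2\}$. Multiplying the $(T,j)$-bound by the $(\{j_1\},j_1)$-bound gives
\begin{align*}
2^{2R(T\cup\{j_1\})}&\le\nu_j(T)\left(1+h_{j_1j_1}^2P\right)\\
&\le\nu_j(T)+h_{j_1j}^2P=\nu_j(T\cup\{j_1\}),
\end{align*}
because $h_{j_1j_1}^2\nu_j(T)\le h_{j_1j}^2$ by \eqref{VS}. The bounds at
receiver $j$ thus hold for all four sets containing $j$, and
Lemma~\ref{Inner} gives $R\in\mathcal{C}$.
\end{proof}

\section{Conclusion}
\label{Conc}
The capacity region of the 3-user Gaussian IC with mixed strong-very strong
interference follows from one volume estimate used twice. Each hypothesis has
a separate role. The strong condition \eqref{S} serves only the converse,
where it makes the decoding sets disjoint. The very strong condition
\eqref{VS} serves only the achievability, where it enters through a single
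inequality.

\appendices

\section{Proof of Lemma \ref{Outer}}
\label{AppOuter}
The bound is a closed condition, so we may take $R$ achievable and fix codes
with vanishing error. Put
\[
U=\sum_{i\in T}h_{ij}X_i,\qquad V=U+Z_j,\qquad \nu=\nu_j(T).
\]
If $T=\{j,k\}$, write $h_{kk}=\alpha h_{kj}$ with $\alpha^2\le1$, and realize
the noise at receiver $k$ as $Z_k=\alpha Z_j+\sqrt{1-\alpha^2}\,Z'$, with a
new independent $Z'\sim\mathcal{N}(0,I_n)$. This changes no receiver's error
probability, and both $X_k$ and $Z_j$ cancel in $Y_k-\alpha Y_j$.

Fix the messages outside $T$, and $Z'$ if present. For each value $\mu$ of
$m_T=(m_i)_{i\in T}$, let $D_\mu$ be the set of values of $V$ for which all
receivers in $T$ decode correctly when $\mu$ is sent. These sets are
disjoint. Indeed, a point of $D_\mu$ determines $Y_j$, and hence
$\mu_j=g_j(Y_j)$. If $T=\{j,k\}$, then $\mu_j$ determines $Y_k-\alpha Y_j$,
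so the point also determines $Y_k$ and $\mu_k=g_k(Y_k)$.

Let $t>\nu$, let $B$ be the ball of radius $\sqrt{nt}$ around $\E V$, and
consider the translated decoding set
\[
A=(D_{m_T}\cap B)-U .
\]
It depends only on the messages and $Z'$, so it is independent of $Z_j$.
Since $m_T$ is uniform on at least $2^{nR(T)}$ values, disjointness gives
\[
\E|A|\le2^{-nR(T)}|B|=\left(t\,2^{-2R(T)}\right)^{n/2}.
\]
The summands of $V$ are independent, so $\E\|V-\E V\|^2\le n\nu$, and
Markov's inequality gives $\Pr\{V\in B\}\ge1-\nu/t$. We have $Z_j\in A$
whenever $V\in B$ and the receivers in $T$ decode correctly. Hence
\[
\Pr\{Z_j\in A\}\ge1-\nu/t-o(1),
\]
which does not tend to zero. Lemma~\ref{Vol} with $W=Z_j$ forces
$t\,2^{-2R(T)}\ge1$. Now let $t\downarrow\nu$.\hfill$\square$

\section{Proof of Lemma \ref{Inner}}
\label{AppInner}
Fix $\epsilon>0$ and put $t=2^{\epsilon/2}$. Give user $i$ a codebook $f_i$
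of $\lceil2^{n(R_i-\epsilon)}\rceil$ words, all drawn independently from
$\mathcal{N}(0,(P/t)I_n)$. Receiver $j$ finds a message triple $m'$ that
minimizes $\|Y_j-\sum_ih_{ij}f_i(m_i')\|$ and outputs $m_j'$.

Fix the transmitted triple $m$. For $T\ni j$, put
$V_T=Z_j+\sum_{i\in T}h_{ij}X_i$, and let $A_T$ be the union of the closed
balls of radius $\sqrt{nt}$ around the points
\[
\sum_{i\in T}h_{ij}f_i(m_i'),\qquad m_i'\ne m_i\text{ for all }i\in T.
\]
Suppose that receiver $j$ errs, and let $T\ni j$ be the set of positions in
which its triple $m'$ differs from $m$. The codewords outside $T$ cancel, and
minimality gives
\[
\Big\|V_T-\sum_{i\in T}h_{ij}f_i(m_i')\Big\|\le\|Z_j\|.
\]
The error probability is therefore at most
\[
\Pr\{\|Z_j\|^2>nt\}+\sum_{T\ni j}\Pr\{V_T\in A_T\}.
\]
The first term vanishes by the law of large numbers. The set $A_T$ is built
from unsent codewords, so it is independent of $V_T$. User $i$ has fewer than
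$2^{n(R_i-\epsilon)}$ unsent codewords, so the $(T,j)$-bound gives
\[
|A_T|\le2^{n(R(T)-\epsilon)}t^{n/2}\le\left(\nu_j(T)/t^3\right)^{n/2}.
\]
The entries of $V_T$ are i.i.d.\ centered Gaussians of variance at least
$\nu_j(T)/t$. By Lemma~\ref{Vol}, the remaining terms vanish too.

To meet the power constraint, send $0$ in place of any codeword of squared
norm above $nP$, and leave the decoders unchanged. By the law of large
numbers, this adds $o(1)$ to the error probabilities. For some choice of
codebooks, the sum of the three error probabilities is at most its mean,
which vanishes. Thus the rates $\max\{R_i-\epsilon,0\}$ are achievable, and
letting $\epsilon\downarrow0$ gives $R\in\mathcal{C}$.\hfill$\square$

\end{document}
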